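# Switching Investments: What a Good Fit Is Worth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koolen and De Rooij gave a two-way trading strategy that pays about $\ln\Delta$ for each trend of size $\Delta$ in the logprice, whatever its duration. We ask how much can be saved when the price follows the trend closely. Define the *roughness* $\rho$ of a trend as its largest counter-move or single-day move. We show that any guarantee that promises a profit on smooth round trips of some size at most $\rho$ must pay order $\ln\Delta$ at roughness $\rho$. If it promises the whole profit, it pays at least $(1-e^{-\rho}-o(1))\ln\Delta$, and strategies tuned to the size and roughness approach this coefficient. We then construct a parameter-free strategy that pays $O(\rho\ln(2+\Delta/\rho))$ per trend, the optimal order for $\rho\le1$. The same strategy gives a time-independent switching bound for two experts under any convex loss, without mixability. For linear loss its order is optimal at every $\rho$.

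## 1 Introduction

Each day *Investor* divides his capital between cash and an asset, after which *Nature* moves the logprice $\Lambda$ of the asset. In hindsight we cut the play into blocks $I_1,\dots,I_m$ and compare Investor with a trader who owns the asset exactly during the rising blocks. Write $\Lambda|_I$ for the change of logprice over $I$, and $\Delta_i$ for the absolute change over $I_i$. For a suitable density $\pi=e^{-\ell}$, Koolen and De Rooij [9, Theorem 5] guarantee a logcapital of at least

$$\sum_i\Big((\Lambda|_{I_i})_+-\ell(\Delta_i)-c_\pi\Big)-\ln2-2\epsilon_\pi \tag{1}$$

for all choices of blocks at once. Here $\epsilon_\pi$ solves $\pi(2\epsilon)=1/(e^\epsilon-1)$, and $c_\pi=-\ln(1-e^{-\epsilon_\pi})$. Their fat-tailed density has $\ell(\Delta)\sim\ln\Delta$. Time does not appear in the bound.

The blocks serve as a model of the price, but (1) does not reward a model for fitting well. A monotone block costs as much as a turbulent one. There seems to be much room for improvement here. If every block is known to have roughness at most $\rho$, a trailing stop pays only $5\rho$ per block, however large the blocks are (Lemma 1).

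We therefore allow an arbitrary overhead $p(\Delta_i,\rho_i)$ per block. Our lower bound shows that the logarithm survives. If the guarantee secures a fraction $\beta>0$ of the profit on smooth round trips of some size $a\le\rho$, then

$$\liminf_{\Delta\to\infty}\frac{p(\Delta,\rho)}{\ln\Delta}\;\ge\;\beta\,(1-e^{-\rho}). \tag{2}$$

This leaves room to save a factor $\rho$ when $\rho$ is small. We show that a single strategy makes that saving on all blocks simultaneously, with

$$p(\Delta,\rho)\;=\;C\rho\ln(2+\Delta/\rho) \tag{3}$$

for an absolute constant $C$.

*Example 1.* The fat-tailed density in [9, Table 1] has $2\epsilon_\pi\approx8.21$. A round trip contributes positively to (1) only if the price falls and recovers by a factor above $e^{2\epsilon_\pi}\approx3670$. Under (3), a round trip of any size is collected almost in full once it is smooth enough. On the other hand, a guarantee that is at least as good as (1) must still pay asymptotically at least $0.84\ln\Delta$ on blocks of roughness $100$, although their residual fluctuation is negligible next to $\Delta$ (Corollary 1). ◊

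**Applications and Related Work.**

*Trading.* One-way trading is studied in [5]. The attainable guarantees are characterised for one sale in [4] and for one upcrossing in [10]. Those results place no limit on counter-moves. They do not imply (2), as the trailing stop shows. Our lower bound comes from having to serve blocks of different roughness with one strategy.

*Prediction with Expert Advice.* The bound (1) transfers to mixable losses. For bounded linear loss, Panigrahy and Popat [11] obtain overhead $O(\sqrt{T_i})$ for a block of $T_i$ rounds, and Pasteris et al. [12] extend this to online convex optimisation. Data-dependent bounds such as [3, 8] involve sums of squares and logarithms of time. These bounds diverge on a block that keeps fluctuating unpredictably inside a fixed band, whereas (3) stays bounded. On very rough blocks they can be smaller than (3). We know of no earlier switching bound for non-mixable losses that depends only on the size and roughness of the blocks.

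*Techniques.* We use Alexander's filter rule [1], gradient descent [14], and the Prod update [2] in the one-sided manner of [6, 13]. The chain of levels follows [12], with price scales in place of time scales. Our reserve accounts combine the weight constraints of [7] with the idea from [9] of measuring progress by price. Repeating an unlikely event, as our lower bound does, is also how [11] rules out non-amortised regret bounds.

**Outline.** Section 2 defines the game and analyses the filter rule. Section 3 proves (2) and shows that its coefficient $1-e^{-\rho}$ is exact. Section 4 proves (3), and Section 5 discusses computation.

## 2 Setting

### 2.1 Nature's Play

A play is a finite sequence of real moves $x_t=\Lambda(t)-\Lambda(t-1)$, $1\le t\le T$. An interval $I=[t_0,t_1]$ consists of the days $t_0+1,\dots,t_1$. Its *size* is $\Delta=\big|\Lambda|_I\big|$. Its *range* is $\max\Lambda-\min\Lambda$ over the times $t_0,\dots,t_1$.

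**Definition 1.** *For $s=\pm1$, an interval is an $(s,r)$-trend if $|x_t|\le r$ on all its days and $s(\Lambda(t')-\Lambda(t))\ge-r$ for all its times $t\le t'$. It is an $r$-trend if this holds for some $s$. Its roughness $\rho$ is the least $r$ for which it is an $(s,r)$-trend with $s$ the sign of $\Lambda|_I$ (zero counts as positive).*

Subintervals of $(s,r)$-trends are $(s,r)$-trends. The range of an interval is at most $\Delta+2\rho$.

### 2.2 Investor's Guarantee

Before day $t$, Investor chooses a fraction $w_t\in[0,1]$. He does not know $T$. We consider two games, each with a coefficient $\kappa$.

| Game | Payoff | $\kappa(\rho)$ |
|---|---|---|
| logarithmic | $\sum_t\ln(1-w_t+w_te^{x_t})$ | $1-e^{-\rho}$ |
| linear | $\sum_tw_tx_t$ | $\rho$ |

The first is the game of [9]. By concavity, its payoff is at least the linear payoff. The second covers two experts A and B under any finite convex loss. Let $x_t$ be the loss of B minus that of A, and mix their predictions with weight $w_t$ on A. The resulting loss is at most that of B minus $w_tx_t$.

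**Definition 2.** *An overhead is a function $p(\Delta,\rho)\in[0,\infty]$ that is nondecreasing in both arguments. It is attainable with constant $c\ge0$ if some strategy has payoff at least*

$$\sum_i\Big((\Lambda|_{I_i})_+-p(\Delta_i,\rho_i)\Big)-c \tag{4}$$

*for every play and every partition of it into consecutive blocks.*

In these terms, (1) says that $\ell(\Delta)+c_\pi$ is attainable in the logarithmic game. The blocks in [9] alternate in direction, but this is immaterial because $\ell$ is nonnegative and concave, hence subadditive. Our lower bounds use only alternating blocks.

### 2.3 Positions and the Filter Rule

To treat both directions alike, call $u=2w-1\in[-1,1]$ Investor's *position*. The linear payoff falls short of $\sum_i(\Lambda|_{I_i})_+$ by exactly $\frac12(\sum_i\Delta_i-\sum_tu_tx_t)$.

We usually omit the day index. Quantities then have the value in force before the move $x$, and a superscript $+$ marks the value after it. The notation $O(\cdot)$ hides absolute constants only.

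Fix a scale $r>0$. The *window* at time $t$ is the longest $r$-trend ending at $t$. Its left end never moves backwards. It carries a *sign* $s$ for which it is an $(s,r)$-trend. A day is a *break* if appending it to the window does not give an $(s,r)$-trend. Initially and after each break we pick any valid sign. On other days the window is extended and its sign is kept.

The *extreme* is the maximum of $s\Lambda$ over the window. Define

$$b=r-(\text{extreme}-s\Lambda(t))\in[0,r],\qquad \lambda=2r+\text{range of the window}.$$

Taking position $s$ is the filter rule, or trailing stop.

**Lemma 1 (Windows).**

1. *For $r'\le r$, the $r'$-window lies inside the $r$-window. If their signs differ, the $r'$-window has range at most $r$.*
2. *A break with $|x|>r$ leaves a window of length zero. Any other break reverses the sign, and the new extreme is attained at the current time.*
3. *A block of size $\Delta$ and roughness at most $r$ contains at most two breaks, and on it $\sum sx\ge\Delta-10r$.*

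*Proof.* (1) The inclusion follows from maximality. If the signs differ, the smaller window is an $r$-trend in both directions.

(2) The first claim is immediate. For the second, let $s=+1$, let $t$ be the break, and let the old extreme be attained at $\tau$. Then $\Lambda(t)<\Lambda(\tau)-r$, while $\Lambda$ stays in $[\Lambda(\tau)-r,\Lambda(\tau)]$ on $[\tau,t-1]$. So $[\tau,t]$ is an $r$-trend of negative sign only. The new window contains it and therefore has negative sign. Its prices before $\tau$ are then at least $\Lambda(\tau)-r$, so $\Lambda(t)$ is its minimum.

(3) By (2), the interval between two consecutive breaks in the block contains a move of more than $r$, and these moves alternate in direction. Three breaks would contradict the roughness bound. Relative to following the block's direction, each break loses at most $2r$. So does each of the at most three remaining pieces, since it is an $(s,r)$-trend for its own $s$. □

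Holding a slightly smaller position near the extreme earns a multiple of $x^2$ each day. This income will pay for all our second-order terms.

**Lemma 2 (Income from Fluctuation).** *Let $\mu$ be a constant at least $r$, or let $\mu=\lambda$. On a break-free interval of range $R$, the position $u=s(1-b/\mu)$ satisfies*

$$-\frac r2-\frac{3r}2H\;\le\;\sum\Big((u-s)x-\frac{x^2}{2\mu}\Big)\;\le\;\frac r2,$$

*where $H=R/\mu$ for constant $\mu$, and $H=\ln(1+R/r)$ for $\mu=\lambda$.*

*Proof.* Let $f\in[0,r]$ be the day's advance of the extreme. Then $b+sx=b^++f$, and $b^+=r$ if $f>0$. Squaring gives

$$(u-s)x-\frac{x^2}{2\mu}=\frac{b^2-(b^+)^2}{2\mu}-\frac{f(r+f/2)}{\mu}.$$

The partial sums of $b^2-(b^+)^2$ lie in $[-r^2,r^2]$, and $1/\mu\le1/r$ is nonincreasing. By Abel summation, the first term on the right sums to a value in $[-r/2,r/2]$.

The subtracted term lies between $0$ and $3rf/(2\mu)$, and $\sum f\le R$. This settles constant $\mu$. For $\mu=\lambda$, let $S$ be the total advance on earlier days of the interval. Then $\lambda\ge r+S+f$, so $f/\lambda\le\ln\frac{r+S+f}{r+S}$, which telescopes. □

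## 3 Lower Bound

By Lemma 1(3), constant overhead is attainable at any one roughness. We show that this ceases to be true once the guarantee says anything useful about smaller swings.

### 3.1 A Rare Run of Round Trips

Write $p(a,0+)=\lim_{\sigma\downarrow0}p(a,\sigma)$.

**Theorem 1 (Lower Bound).** *In either game, let $p$ be attainable with constant $c$. Let $0<a\le\rho$ and suppose that $\beta:=1-2p(a,0+)/a>0$. Then for all integers $n\ge1$ and reals $1\le\gamma\le n$,*

$$p(n\rho,\rho)+c\;\ge\;(1-e^{-\gamma})\big(\beta\kappa(\rho)\ln(n/\gamma)-a\big). \tag{5}$$

*In particular, $\liminf_{\Delta\to\infty}p(\Delta,\rho)/\ln\Delta\ge\beta\kappa(\rho)$.*

*Proof.* Choose $\sigma$ with $a/\sigma$ an integer and $p(a,\sigma)<a/2$. Define $q$ by $qe^\sigma+(1-q)e^{-\rho}=1$ in the logarithmic game, and by $q\sigma=(1-q)\rho$ in the linear game. In both cases $\sigma/\ln(1/q)\to\kappa(\rho)$ as $\sigma\to0$. Put

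$$N=\Big\lfloor\frac{\sigma\ln(n/\gamma)}{a\ln(1/q)}\Big\rfloor.$$

We claim that

$$p(n\rho,\rho)+c\ge(1-e^{-\gamma})\,N\,\big(a-2p(a,\sigma)\big). \tag{6}$$

We may assume that $N\ge1$ and that the left side is finite.

In an *attempt*, Nature tries to make $N$ round trips, each a fall of $a$ followed by a rise of $a$, in steps of $\sigma$. Rising steps are made with certainty. Each falling step is made with probability $q$. Otherwise the move is $+\rho$ and the attempt fails. Nature stops after the first successful attempt, or after $n$ failures. An attempt succeeds with probability $q^{Na/\sigma}\ge\gamma/n$, so a success occurs with probability at least $1-e^{-\gamma}$.

Let $Z$ be Investor's payoff minus $\Lambda(T)-\Lambda(0)$. Its daily increment is $\ln(w+(1-w)e^{-x})$ or $-(1-w)x$, depending on the game. This is nonpositive on certain rises. On random days it has nonpositive conditional mean, by the choice of $q$ and Jensen's inequality. Hence $\mathbb EZ\le0$.

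A failed attempt that starts at level $L$ stays in $[L-a,L]$ until its last move, and ends in $(L,L+\rho]$. So the failed attempts together form one rising block of size at most $n\rho$ and roughness at most $\rho$. A successful attempt forms $2N$ blocks of size $a$ and roughness $\sigma$. For this partition, (4) gives

$$Z\ge-p(n\rho,\rho)-c+\mathbf 1\{\text{success}\}\,N\big(a-2p(a,\sigma)\big).$$

Taking expectations proves (6). Removing the floor and letting $\sigma\to0$ gives (5). For the last claim, use monotonicity of $p$ and let $n\to\infty$, then $\gamma\to\infty$. □

**Corollary 1.** *Let $p$ be attainable.*

1. *If $p(\Delta,\rho)\le\ell(\Delta)+c_\pi$ everywhere in the logarithmic game, then*
$$\liminf_{\Delta\to\infty}\frac{p(\Delta,\rho)}{\ln\Delta}\ge(1-e^{-\rho})\Big(1-\frac{2(\ell(\rho)+c_\pi)}{\rho}\Big).$$
*The right side is positive exactly when $\rho>2\epsilon_\pi$. For the fat-tailed density it tends to $1$ as $\rho\to\infty$.*
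2. *If $p$ is at most a constant multiple of (3), in either game, then the limit inferior is at least $\kappa(\rho)$ for every $\rho>0$.*

*Proof.* Take $a=\rho$. For (1), the definitions give $\ell(2\epsilon_\pi)+c_\pi=\epsilon_\pi$, and $(\ell(\rho)+c_\pi)/\rho$ is strictly decreasing by concavity. For (2), $\beta=1$. □

So the leading term of (1) cannot be reduced by any fixed factor across all roughness levels, even though $\rho$ stays fixed while $\Delta$ grows.

### 3.2 The Role of Jumps

The logarithm persists when daily moves are arbitrarily small.

**Proposition 1 (Small Ticks).** *Let $a/\sigma$ and $k$ be positive integers, with $a+\sigma\le\rho$ and $p(a,2\sigma)<a/2$. Suppose that a strategy satisfies (4) on all plays with moves $\pm\sigma/k$. Then (5) holds with $\beta\kappa(\rho)$ replaced by*
$$\Big(1-\frac{2p(a,2\sigma)}a\Big)\frac{\sigma}{\ln(1+e^\sigma)}.$$

*Proof.* Make each certain rise in $k$ ticks. Replace each random day by a walk with steps $\pm\sigma/k$, stopped when it has moved by $\pm\sigma$. Choose its steps so that $\mathbb Ee^{-x}=1$ or $\mathbb Ex=0$, according to the game. It exits downwards with probability at least $q:=1/(1+e^\sigma)$. If it exits upwards, the attempt fails, and the price rises with certainty to $\sigma$ above the attempt's starting level.

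The failed attempts form a rising block of size at most $n\sigma$ and roughness at most $a+\sigma$. The blocks of a successful attempt have roughness at most $2\sigma$. The play has finite expected length and $Z$ has bounded increments, so $\mathbb EZ\le0$ by optional stopping. Now argue as for (6). □

Large jumps do prevent a strategy from attaining, block by block, the smaller of (3) and a logarithmic overhead.

**Proposition 2 (Crashes).** *If $p$ is attainable with constant $c$ in the logarithmic game and $p(\Delta,0+)=0$ for all $\Delta$, then $p(a,a)\ge a-c$ for all $a>0$.*

*Proof.* Let the price rise by $\Delta\ge1$ in equal steps $\sigma\le1$, so small that $p(\Delta,\sigma)\le1/\Delta$. Each day Investor loses at least $(1-w)\sigma/2$ to the asset. By (4), there is a day with $1-w\le2(c+1)/\Delta$. Replace that day's move by $-a$ and stop. Then (4) gives $\ln(2(c+1)/\Delta+e^{-a})\ge-1/\Delta-p(a,a)-c$. Let $\Delta\to\infty$. □

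### 3.3 The Coefficient Is Exact

Inequality (5) also applies to strategies that are tuned to the size and roughness of the blocks. The next theorem shows that $\kappa(\rho)$ cannot be replaced in it by any larger number. Note that its overheads have $\beta\to1$ as $\sigma\to0$.

**Theorem 2 (Tuned Strategies).** *Fix a game, $\rho>0$ and $\varepsilon>0$. There is $C_0=C_0(\rho,\varepsilon)$ such that for all $D\ge C_0$ and $0<\sigma\le1/C_0$, some overhead attainable with constant $0$ satisfies*

$$p(D,\rho)\le(1+\varepsilon)\kappa(\rho)\ln D+C_0\qquad\text{and}\qquad p(\Delta,\sigma)\le C_0\sigma(1+\Delta)\ \text{ for all }\Delta.$$

*Proof.* We set $p=\infty$ wherever neither requirement bounds it, so we may assume $|x|\le\rho$. Let $\eta=1/((1+\varepsilon)\kappa(\rho))$ and $0<\alpha\le1$. In the linear game put $\varphi(t)=t$. In the logarithmic game put $\varphi(t)=\ln(1+t)$, decrease $\varepsilon$ until $\eta>1$, and require $\alpha\le(\eta-1)/2$.

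We combine two experts, numbered $0$ and $1$. Define $d$ so that $\varphi(d)$ is the day's payoff of expert 1 minus that of expert 0. Then $d\ge-\kappa(\rho)$ and $|d|\le e^\rho|x|$. Giving weight $V$ to expert 1 earns $\varphi(Vd)$ more than expert 0.

Maintain a number $o>0$, and put $U=\eta o\varphi'(o)$ and $V=U-\alpha$. Start at $U=1+\alpha$. Each day multiply $o$ by $1+\eta d\ge\varepsilon/(1+\varepsilon)$, which increases $\varphi(o)$ by exactly $\varphi(Ud)$. Then clip $o$ so that $U\in[\alpha,1+\alpha]$.

For $i\in\{0,1\}$ let

$$B_i=\varphi(o)-\frac{i+\alpha}{\eta}\ln o.$$

Its derivative with respect to $\ln o$ is $(U-i-\alpha)/\eta$, so clipping does not increase $B_i$. By Taylor's theorem, $\varphi(Ud)-\varphi(Vd)-\alpha d$ is at most a constant times $\alpha d^2$, and $\eta d-\ln(1+\eta d)$ is at most a constant times $d^2$. Since $\varphi(d)\le d$, we obtain

$$\varphi(Vd)-i\varphi(d)\ge B_i^+-B_i-C_1(i+\alpha)x^2, \tag{7}$$

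where $C_1$ depends only on $\rho$ and $\varepsilon$.

By Lemmas 1 and 2, on a block of roughness at most $r$ the position $s(1-b/\mu)$ with constant $\mu\ge r$ has payoff at least

$$(\Lambda|_I)_++\sum\frac{x^2}{4\mu}-O(r+r\Delta/\mu).$$

Let expert 0 use $(r,\mu)=(\rho,D)$ and expert 1 use $(r,\mu)=(\sigma,1/(8C_1))$, and set $\alpha=1/(4C_1D)$. These choices are admissible if $C_0$ is large. The income of expert $i$ then covers the last term of (7).

Apply (7) with $i=0$ on blocks charged the first overhead, and with $i=1$ on blocks charged the second. We have $B_0-B_1=\eta^{-1}\ln o$, and $\ln o$ is confined to an interval of length at most $\ln D$ plus a constant. So replacing $B_0$ by $B_1$ on a block costs at most $\eta^{-1}\ln D$ plus a constant. The increments of $B_1$ then have a nonnegative sum, since $B_1$ starts at its minimum. □

## 4 Payoff Bound

We now remove the tuning, using one level for each price scale. On a given block we rely on the level that matches its roughness. We must show that the higher levels do not waste its gains, and that the lower levels remain ready for later blocks.

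### 4.1 A Weight with Reserves

Each level maintains a weight $V\in(0,1]$ backed by accounts $A_1,A_2,\dots$, with

$$2^{-n}V\le A_n\le\min\{2^nV,2^{-n}\}. \tag{8}$$

The *initial state* is $V=1$, $A_n=2^{-n}$. An update with input $g\in\mathbb R$ works as follows. Let $A_n(\nu)$ be $A_n$ clipped to $[2^{-n}\nu,2^n\nu]$. Let $V^+$ be the largest $\nu\le1$ such that

$$\nu+\sum_nA_n(\nu)\le Ve^g+\sum_nA_n, \tag{9}$$

and put $A_n^+=A_n(V^+)$.

The left side of (9) is continuous, strictly increasing and zero at $\nu=0$. So $V^+>0$ is well defined, and (8) is preserved. Also $V^+\ge\min\{V,Ve^g\}$, because this value satisfies (9). Call the slack $P\ge0$ in (9) at $\nu=V^+$ the *payout*. If $P>0$, the new state is the initial one.

**Lemma 3 (Reserves).** *There is a function $\Psi\ge0$ of the state, zero in the initial state, such that:*

1. *Each update satisfies $V(e^g-1)-g\ge\Psi^+-\Psi$.*
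2. *Over any run of consecutive updates, $\sum V(e^g-1)\ge-2$.*
3. *If $L\ge0$ and $\sum g\ge-L$ over every final part of a run, then $\Psi$ grows by at most $O(\ln(2+L))$ over that run.*

*Proof.* Put $W=V+\sum A_n\in(0,2]$ and $J=\ln V+\sum2^{-n}\ln(2^nA_n)$. Let $\Psi=W-2-J$, which is nonnegative because $t-1\ge\ln t$. By (8), $0\le J-2\ln V\le3$. The identity

$$V(e^g-1)=W^+-W+P \tag{10}$$

proves (2).

Take weights $\omega_n\in[2^{-n},2^n]$, all but at most one equal to $2^{-n}$. An account that rises ends at $2^{-n}V^+$, and one that falls ends at $2^nV^+$. In both cases $\omega_n(A_n^+-A_n)/A_n^+\ge(A_n^+-A_n)/V^+$. Using $\ln(t'/t)\ge(t'-t)/t'$, we get

$$\ln\frac{V^+}{Ve^g}+\sum_n\omega_n\ln\frac{A_n^+}{A_n}\;\ge\;-\frac P{V^+}\;=\;-P. \tag{11}$$

With all $\omega_n=2^{-n}$ this reads $J^+-J\ge g-P$. Together with (10), it proves (1).

For (3), $\Psi$ vanishes after a positive payout, so we may restrict to the part of the run after the last one. Let $n=\lceil\log_2(2+L)\rceil$, and sum (11) with the single exceptional weight $\omega_n=2^{-n}+2^{n-1}$. It follows that $J+2^{n-1}\ln A_n$ falls by at most $L$. Let $F$ be the decrease of $\ln V$. By (8),

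$$(3-2F)+2^{n-1}(n\ln4-F)\ge-L.$$

Hence $F\le O(n)$. Finally, $\Psi$ grows by at most $5+2F$. □

### 4.2 The Strategy

For each $k\in\mathbb Z$ let $r_k=5^k$ and $\eta_k=1/(128r_k)$. Let $s_k,b_k,\lambda_k$ describe the window at scale $r_k$, and put

$$\xi_k=s_k(1-b_k/\lambda_k),\qquad h_k=s_k(1-b_k/r_k).$$

The position $\xi_k$ follows long trends cheaply, while $h_k$ earns more from fluctuation. Level $k$ is *awake* if $\lambda_{k-1}\le4r_k$, and *asleep* otherwise. By Lemma 1(1),

$$\lambda_k\ge\lambda_{k-1}+r_k,\qquad\text{and}\qquad s_k=s_{k-1}\ \text{ if level $k$ is asleep.} \tag{12}$$

Level $k$ has a weight $v_k\in[0,1]$, initially $0$, and a weight $V_k$ with reserves. It turns the position $y_{k-1}$ of the level below into a position $y_k$. Let $\hat h_k=h_k$ if the level is awake, and $\hat h_k=y_{k-1}$ otherwise. Then

$$z_k=(1-v_k)y_{k-1}+v_k\hat h_k,\qquad y_k=V_kz_k+(1-V_k)\xi_k.$$

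If the day is a break at scale $r_k$, the level returns to its initial state. Otherwise it makes two updates:

- It adds $\eta_k(\hat h_k-y_{k-1})x$ to $v_k$ and clips the result to $[0,1]$.
- It updates $V_k$ with input $g=\ln(1+\delta-\delta^2)$, where $\delta=\eta_k(z_k-\xi_k)x$.

Whenever $|x|\le r_k$ we have $|\delta|\le1/64$, and hence

$$g\ge\delta-2\delta^2. \tag{13}$$

Days with $x=0$ change no weights. So all levels with $r_k$ below the latest nonzero $|x|$ are in their initial state, where $y_k=y_{k-1}$. We set $y_k=0$ for those levels, and for all levels before the first nonzero move.

At the other end, $|y_k-y_{k-1}|\le2v_k+2(1-V_k)=O(\eta_k\sum|x|)$, where the sum runs over past days. So $u=\lim_{k\to\infty}y_k$ exists. This is Investor's position.

### 4.3 Analysis

Define the *potential* and the *income rate* of level $k$ by

$$\Phi_k=\frac{\Psi_k+v_k^2/2}{\eta_k},\qquad E_k=\eta_k(y_k-\xi_k)^2+\frac1{2\lambda_k}.$$

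The potential is nonnegative, and it vanishes in the initial state.

**Lemma 4 (Matching Level).** *On an interval of range $R$ without breaks at scale $r_k$,*
$$\sum(y_k-s_k)x\ge\sum E_kx^2-O\big(r_k\ln(2+R/r_k)\big).$$

*Proof.* We have $\eta_k(y_k-\xi_k)x=V_k\delta\ge V_k(e^g-1)+(V_k\delta)^2$. Lemma 3(2) gives
$$\sum(y_k-\xi_k)x\ge\sum\eta_k(y_k-\xi_k)^2x^2-2/\eta_k.$$
Add the lower bound of Lemma 2 for $\xi_k$. □

**Lemma 5 (Higher Levels).** *On a day with $|x|\le r_j$, for every $K>j$,*
$$(y_K-y_j)x\ge\sum_{j<k\le K}(\Phi_k^+-\Phi_k)-E_jx^2.$$

*Proof.* Let $k>j$. On a break we may imagine that the updates are made before the reset, which can only lower $\Phi_k$. By (13) and Lemma 3(1),
$$\eta_k(y_k-z_k)x=(V_k-1)\delta\ge\Psi_k^+-\Psi_k-2\delta^2.$$
Squaring the update of $v_k$ gives
$$2\eta_k(z_k-y_{k-1})x\ge(v_k^+)^2-v_k^2-\eta_k^2(\hat h_k-y_{k-1})^2x^2.$$
Thus $(y_k-y_{k-1})x\ge\Phi_k^+-\Phi_k-c_kx^2$, where
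$$c_k=\eta_k\big(2(z_k-\xi_k)^2+\tfrac12(\hat h_k-y_{k-1})^2\big).$$
It remains to show that $\sum_{k>j}c_k\le E_j$.

For levels with $4r_k\ge\lambda_j$ use $c_k\le10\eta_k$. These terms sum to at most $50/(128\lambda_j)$.

If $4r_k<\lambda_j$, then by (12) the levels $j+1,\dots,k$ are all asleep and $s_j=\dots=s_k$. So $\xi_j,\dots,\xi_k$ lie in an interval of length $r_k/\lambda_j$. Moreover $z_k=y_{k-1}$ is a convex combination of $y_j,\xi_{j+1},\dots,\xi_{k-1}$. Hence $|z_k-\xi_k|\le|y_j-\xi_j|+r_k/\lambda_j$, and
$$c_k\le4\eta_k(y_j-\xi_j)^2+\frac{4r_k}{128\lambda_j^2}.$$
These terms sum to at most $\eta_j(y_j-\xi_j)^2+1.25/(128\lambda_j)$. The claim follows since $51.25/128<1/2$. □

**Lemma 6 (Lower Levels).** *Over any interval of range $R$, the potential $\Phi_k$ grows by at most $O(r_k\ln(2+R/r_k))$.*

*Proof.* Since $\Phi_k=0$ after a break, we may assume that the interval has no breaks at scale $r_k$. Drop the index $k$, and mark level $k-1$ by a prime. By Lemma 3(3), it suffices to prove $\sum g\ge-O((1+R/r)^2)$ on every break-free interval of range at most $R$.

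Cut such an interval into maximal runs of awake days and of asleep days. We show that there are $O(1+R/r)$ runs, and that each satisfies

$$\sum\big((z-\xi)x-2\eta(z-\xi)^2x^2\big)\ge-O(r+R). \tag{14}$$

By (13), this is enough.

*Number of runs.* While the level sleeps, $s'=s$, and $\lambda'$ cannot decrease without a break at scale $r'$. By Lemma 1(1–2), such a break leaves an $r'$-window of range at most $r$, and so wakes the level.

Suppose this happens at time $t$, and the level next falls asleep at time $t'$. The $r'$-window at $t'$ has range above $3r$, and its left end has not moved backwards. Hence $[t,t']$ has range above $2r$. As it is an $(s,r)$-trend, it contains a move of more than $2r$ in direction $s$, starting at most $r$ behind the extreme. So the extreme at scale $r$ advances by more than $r$ during $[t,t']$. Its total advance is at most $R$, which bounds the number of runs.

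*Awake runs.* Here $(z-h)x=(v-1)(h-y')x$. Squaring the update of $v-1$ and summing gives
$$\sum(z-h)x\ge-\frac1{2\eta}-2\eta\sum x^2.$$
Since $\lambda\ge2r$, the two sides of Lemma 2 give
$$\sum(h-\xi)x\ge\frac1{4r}\sum x^2-O(r+R).$$
Now (14) follows from $2\eta(z-\xi)^2\le8\eta$ and $10\eta<1/(4r)$.

*Asleep runs.* Here $z=y'$ and $s'=s$. Only the last day can be a break at scale $r'$. It contributes at least $-O(r)$ to (14), so we discard it. Lemma 4 for level $k-1$ and the upper bound of Lemma 2 for $\xi$ give
$$\sum(z-\xi)x\ge\sum\Big(5\eta(y'-\xi')^2+\frac1{2\lambda'}-\frac1{2\lambda}\Big)x^2-O(r+R).$$
From $\lambda\ge\lambda'+r$ and $\lambda'>4r$ we get $\frac1{2\lambda'}-\frac1{2\lambda}\ge\frac{2r}{5\lambda'^2}$. On the other hand $|\xi'-\xi|\le r/\lambda'$, so
$$2\eta(z-\xi)^2\le4\eta(y'-\xi')^2+\frac r{32\lambda'^2}.$$
Comparing coefficients proves (14). □

**Theorem 3 (Payoff Bound).** *There is an absolute constant $C$ such that, in both games, for every play and every partition into blocks, the strategy of Section 4.2 has payoff at least*
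$$\sum_i\Big((\Lambda|_{I_i})_+-C\rho_i\ln(2+\Delta_i/\rho_i)\Big).$$
*Blocks with $\rho_i=0$ incur no overhead.*

*Proof.* It suffices to treat the linear game. On a block with $\rho=0$ all moves vanish and no potential changes. For any other block $I$, choose $j$ with $r_j/5<\rho\le r_j$. Let $R\le\Delta+2\rho$ be its range, and put
$$G=r_j\ln(2+R/r_j)=O\big(\rho\ln(2+\Delta/\rho)\big).$$
Take $K$ larger than the $j$ of every block.

By Lemma 1(3), $I$ contains at most two breaks at scale $r_j$. On each of them $(y_j-s_j)x-E_jx^2\ge-3r_j$. Applying Lemma 4 to the remaining pieces, and Lemma 1(3) to $\sum s_jx$, yields
$$\sum_I(y_jx-E_jx^2)\ge\Delta-O(G).$$
Adding Lemma 5 cancels the income:
$$\sum_Iy_Kx\ge\Delta-O(G)+\sum_{j<k\le K}\Phi_k|_I,$$
where $\Phi_k|_I$ is the change of $\Phi_k$ over $I$. By Lemma 6,
$$\sum_{k\le j}\Phi_k|_I\le O\Big(\sum_{n\ge0}5^{-n}r_j\ln(2+5^nR/r_j)\Big)=O(G).$$

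Let $\Phi=\sum_{k\le K}\Phi_k$, which has finitely many nonzero terms at any time. We have shown that $\sum_Iy_Kx\ge\Delta-O(G)+\Phi|_I$ on every block. The potential $\Phi$ starts at zero and is nonnegative, so summing over the blocks gives
$$\sum_ty_Kx\ge\sum_i\Big(\Delta_i-O\big(\rho_i\ln(2+\Delta_i/\rho_i)\big)\Big).$$
Let $K\to\infty$ and convert positions to fractions as in Section 2.3. □

By Corollary 1(2), no attainable overhead bounded by a multiple of (3) has smaller order as $\Delta\to\infty$, at any $\rho$. Its ratio to (3) has a positive lower limit that is uniform over all $\rho$ in the linear game, and over $\rho\le1$ in the logarithmic game. In the latter, splitting the capital evenly between our strategy and that of [9] secures the better of the two totals, less $\ln2$.

## 5 Implementation

For a finite algorithm, keep only the levels $k_0\le k\le K$. Set $y_{k_0-1}=0$, keep level $k_0$ awake at all times, and play $y_K$. The proofs are unchanged, except that Lemma 6 for level $k_0$ involves a single run. Theorem 3 then holds for partitions with all $\rho_i\le r_K$, with $\rho_i$ replaced by $\max\{\rho_i,r_{k_0}\}$.

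A window is represented by its sign and its lowest and highest prices. These can be updated in constant time. In particular, after a break with $|x|\le r$ the two prices are the old extreme price and the current price.

Let $R$ be the range of the whole play. Lemma 6 and $\Psi\ge-1-\ln V$ give $-\ln V_k=O(\ln(2+R/r_k))$. Account $n$ leaves its initial balance only once $V_k<4^{-n}$, so only $O(\ln(2+R/r_k))$ accounts need to be stored. The piecewise linear condition (9) is solved by sorting its breakpoints.

With $M=2+K-k_0+\ln(2+R/r_{k_0})$, the algorithm stores $O(M^2)$ numbers and uses $O(M^2\ln M)$ arithmetic operations per day, independently of $T$.

## 6 Conclusion

A good fit cannot remove the logarithm from the bound of Koolen and De Rooij, unless the guarantee gives up on all swings below the roughness of the fit. It can reduce the coefficient to the order of that roughness, and no further. One strategy makes this saving at all scales at once, and it does not need mixability.

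Three questions remain. Our constant $C$ is large, and we approach the exact coefficient $\kappa(\rho)$ only with tuned strategies. We treat only two assets or experts. Finally, Proposition 2 uses large jumps, so with bounded daily moves it may be possible to attain the smaller of the overheads in (1) and (3) on each block, up to a constant factor.
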